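# Exponential Lower Bounds for Safe Policy Gradients with Adaptive Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods enlarge the batch as the gradient shrinks, so that each update improves the policy with high probability. We study what this rule costs on problems with Gaussian policies that have no suboptimal local maxima and no flat suboptimal saddle points. Our lower bounds assume step sizes of at most one and a confidence threshold that is at least logarithmic in the problem parameters. With the greedy coordinate step of Papini, Pirotta and Restelli, we give a two-step problem with $m$ parameters on which $4^m$ trajectories leave a constant performance gap. With a scalar step and the REINFORCE estimator without baseline, we give a two-parameter problem of horizon $H$ that requires $2^{\Omega(H)}$ trajectories, although a constant batch size solves it with polynomially many. Finally, we prove that a small constant scalar step with a suitable large threshold improves monotonically and reaches an approximate second-order stationary point with $2^{O(H)}$ times polynomially many trajectories, provided the initial gradient is not too small. This upper bound needs no assumption on the gradient noise, and shows that the exponential dependence on the horizon is tight.

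## 1 Introduction

When a controller is tuned on a running system, every intermediate policy is executed. It is then natural to require that no update lower the performance. Safe policy gradient methods meet this requirement by bounding the improvement from below and choosing their meta-parameters to make the bound positive [1, 2, 3]. Papini et al. [1] maximize the guaranteed improvement *per trajectory*. The solution has two parts: only the parameter with the largest estimated derivative is changed, and the batch size is inversely proportional to the square of that derivative. Their later method [3] returns to a scalar step size and keeps a batch rule of the same form, which is related to the norm test of stochastic optimization [4].

These choices are derived one update at a time. Over a whole run, the cost is governed by the smallest gradient met along the way, so a close passage to a saddle point is expensive. Bounds for finding first-order stationary points [5] do not measure this cost, because they accept the saddle point as an answer.

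Much is known about saddle points for other methods. Gradient descent avoids strict saddles from almost every initial point [6]. However, a chain of saddles can delay it for exponentially many iterations [7], and exact softmax policy gradient can also need exponentially many iterations [8]. Noise gives polynomial escape times from strict saddles [9, 10], as long as it has a component along the direction of escape [11]. For policy gradients, this condition has been derived from assumptions on the rewards and on the Fisher information [12]. These analyses do not cover adaptive batches, whose noise vanishes together with the gradient.

In this paper, we show that adaptive batches can make safe policy gradient exponentially expensive. Our first example borrows from [7] the idea of a chain of saddles, each approached more closely than the last. Here the number of updates stays polynomial, and it is the coordinate rule that keeps the sampling noise away from the direction of escape. Our second example applies to scalar steps. Its environment chooses the features so as to cancel the exploration noise in the score. Steering a martingale through its variance is a known device in probability [13], which we use to hide a direction of positive curvature from the estimator. We then show that no environment can cancel the noise at more than an exponential rate in the horizon, and derive a matching upper bound.

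Section 2 fixes the setting. Section 3 treats the non-scalar step size and Section 4 the scalar one. All proofs are in Appendix A.

## 2 Preliminaries

A *problem* is a Markov decision process with real actions, rewards in $[-1,1]$, discount factor $\gamma$ and episodes of at most $H$ steps, together with features $\phi(s)\in[-1,1]^m$. The policy with parameter $\theta\in\mathbb R^m$ plays $a_t\sim\mathcal N(\theta^T\phi(s_t),1)$. We write $G=\sum_t\gamma^tr_t$ for the return, $J(\theta)=\mathbb E_\theta G$ for the performance, and $J^*=\sup_\theta J(\theta)$.

The REINFORCE sample
$$X=G\sum_{t}\big(a_t-\theta^T\phi(s_t)\big)\phi(s_t)$$
has mean $\nabla J(\theta)$. In our examples the only reward comes at the last step, so $X$ is also the G(PO)MDP sample.

At update $k$, the learner averages $N_k$ fresh samples into an estimate $\hat g_k$. The batch size is *adaptive with threshold $D$* if sampling continues at least until
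$$N_k\,\|\hat g_k\|^2\ge D^2, \tag{1}$$
and (1) holds when it stops. The norm is $\|\cdot\|_\infty$ or $\|\cdot\|_2$. The synchronous implementation of Theorem 4.2 in [1] is rule (1) with $\|\cdot\|_\infty$ and $D^2=(13+3\sqrt{17})d_\delta^2/2$. Here $d_\delta^2$ is proportional to $1/\delta$ for Chebyshev's bound and to $\log(2/\delta)$ for Hoeffding's. Our lower bounds allow any stopping rule that satisfies (1), including rules whose threshold grows over time.

We consider two updates:

- the *coordinate update* of [1], $\theta_{k+1}=\theta_k+\alpha_k\hat g_{k,i}\,e_i$, where $i$ maximizes $|\hat g_{k,i}|$;
- the *scalar update*, $\theta_{k+1}=\theta_k+\alpha_k\hat g_k$.

A local method can fail trivially on a plateau or at a poor local maximum. The following property excludes both.

**Definition 2.1.** A problem is *$\kappa$-strict-saddle* if, for every $\theta\in\mathbb R^m$,
$$J^*-J(\theta)\le\kappa\,\max\big\{\|\nabla J(\theta)\|_2,\ \lambda_{\max}(\nabla^2J(\theta))\big\}.$$

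Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The rewards in our examples are scaled by a sufficiently small absolute constant $R_0\le1/20$.

## 3 Lower Bound for the Non-Scalar Step Size

For $m\ge2$, define a problem $\mathcal M_m$ with $H=2$ and $\gamma=1/2$. Let $U(a)=(1-\sqrt e\cos a)/2$. An index $i$ is drawn uniformly from $\{1,\dots,m\}$. The feature vector is $e_{i-1}$ at the first step, with $e_0=0$, and $e_i$ at the second. The state records $i$ and $a_0$, and the final reward is chosen so that
$$G=R_0\,U(a_1)\big(U(a_0)-\tfrac{15}{16}\big),$$
where $U(a_0)$ is replaced by $1$ if $i=1$.

For a standard Gaussian $Z$ we have $\mathbb E\,U(x+Z)=\sin^2(x/2)$. Hence $J=R_0f/m$, where
$$f(\theta)=\sum_{i=1}^m u_i\big(u_{i-1}-\tfrac{15}{16}\big),\qquad u_i=\sin^2(\theta_i/2),\quad u_0=1.$$
The maximum $f^*=m/16$ is attained when every $u_i=1$.

**Lemma 3.1.** *The problem $\mathcal M_m$ is $400m$-strict-saddle.*

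### 3.1 The Path of the Updates

Starting near the origin, the parameters must move to $\pm\pi$ one after another. The parameter whose turn has come is pushed weakly away from zero, while all later ones are pulled strongly towards zero. A greedy rule serves the later ones first. Each parameter therefore starts its own escape from a smaller value than its predecessor did.

This does not depend on how the gradient is estimated. Call an update *nearly greedy* if it has the form
$$\theta_i\leftarrow\theta_i+b\,\partial_if(\theta),\qquad 0<b\le\tfrac12,\qquad |\partial_if(\theta)|\ge\tfrac13\|\nabla f(\theta)\|_\infty>0 .$$

**Lemma 3.2.** *Consider a sequence of nearly greedy updates that starts in $[-1/10,1/10]^m$, with each update made at a point where $\|\nabla f\|_\infty\ge2^{-m}$. Then every iterate satisfies $f^*-f\ge m/33$. If $b\ge\underline b$ in all updates, the sequence has at most $Cm^2/\underline b$ updates.*

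### 3.2 The Cost in Trajectories

Sampling noise could help only by making the learner select a coordinate with a small derivative. Rule (1) prevents this.

**Theorem 3.3.** *Let $p,\underline\alpha\in(0,1]$ and $D^2\ge\log(m/(\underline\alpha p))$. On $\mathcal M_m$, start anywhere in $[-1/10,1/10]^m$ and run coordinate updates, with any step sizes in $[\underline\alpha,1]$ and any batch sizes satisfying (1) in $\|\cdot\|_\infty$. With probability at least $1-p$, the first $4^m$ trajectories produce at most $Cm^3/\underline\alpha$ updates, and every resulting policy satisfies*
$$J^*-J(\theta_k)\ge R_0/33 .$$

For a constant step size and constant $p$, the condition on $D$ holds with $\delta$ of order $1/\log m$ under Chebyshev's bound, and with inverse polynomial $\delta$ under Hoeffding's. For comparison, the success probability $(1-\delta)^m$ guaranteed in [1] is bounded away from zero only when $\delta=O(1/m)$.

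Better estimators, sharper confidence bounds and reuse of old trajectories cannot remove the exponential cost.

**Theorem 3.4.** *Consider any learner with access to all its past trajectories. Suppose that, on every problem with $m$ parameters and horizon two, with probability at least $1-p$ none of its updates lowers $J$. Start it on $\mathcal M_m$ in $[-1/10,1/10]^m$. The probability that it reaches $J^*-J<R_0/33$ within $n$ trajectories, using only nearly greedy updates, is at most $3p+12n2^{-m}$.*

## 4 Scalar Step Size

A scalar update moves every coordinate, so its noise may carry the policy away from a saddle point. We first determine how small that noise can be.

### 4.1 Cancellation of the Noise

Consider a single parameter $y$, with scalar features $\phi_t$. The environment can compute
$$S_t=\sum_{j<t}\phi_ja_j,\qquad Q_t=\sum_{j<t}\phi_j^2$$
without knowing $y$. The score of the first $t$ actions is $S_t-yQ_t$.

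A *cancellation phase* of precision $\tau$ sets $\phi_0=1$ and then $\phi_t=\varsigma S_t$, for a small absolute constant $\varsigma$. It aborts if the next step would make $Q$ exceed $2$, which keeps $|\phi_t|\le1$. It *succeeds* if it runs for its full length and ends with $|S|\le\tau$.

**Lemma 4.1.** *For $\tau\le1/5$, there is a cancellation phase of length $\Theta(\log(1/\tau))$ whose success probability $p_0$ at $y=0$ is at least an absolute constant. The function $w(y)=\mathbb P_y(\text{success})/p_0$ satisfies*
$$e^{-y^2}\le w(y)\le e^{-y^2/4},\qquad \max\{|w'(y)|,\,-w''(y)\}\ge w(y)/8 .$$

If a reward is paid only on success, the performance has constant curvature at $y=0$, while every gradient sample there is exponentially small in the horizon. The next lemma shows that this rate is the worst possible.

**Lemma 4.2.** *For every problem, every $\theta$ and every $v$ with $\|v\|_1\le1$,*
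$$\big(\mathbb E_\theta(v^TX)^2\big)^{1/2}\ge C^{-H}\,\big|v^T\nabla^2J(\theta)v\big|^3 .$$

### 4.2 Lower Bound

Define a problem $\mathcal M'_n$ with parameters $(x,y)$. The first three steps have feature vector $(1,0)$, and the state records $V_t=-\sqrt e\cos a_t$ for $t=0,1,2$. A fair coin then selects one of two branches.

- In the first branch, all remaining features are zero and
$$G=2R_0\big(n^{-2}V_0+V_0V_1V_2/3+V_0-\tfrac12\big).$$
- In the second branch, a cancellation phase is run on $y$ and
$$G=-2R_0\big(V_0-\tfrac12\big)\mathbf 1\{\text{success}\}/p_0 .$$

The precision is $\tau=e^{-C_1n}$ for a large absolute constant $C_1$, so $H=\Theta(n)$. We take $\gamma=1-1/(2H)$. Since $\gamma^H\ge1/2$ and $R_0$ is small, these returns come from a final reward in $[-1,1]$.

With $v=-\cos x$, the performance is $J=R_0f$, where now
$$f(x,y)=n^{-2}v+\frac{v^3}{3}+\Big(v-\frac12\Big)\big(1-w(y)\big).$$
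The parameter $x$ passes slowly through $\pi/2$, and meanwhile $y$ contracts to an exponentially small value. Then $x$ converges quickly towards the saddle point $(\pi,0)$, before $y$ has time to recover.

**Theorem 4.3.** *There are absolute constants $c_0,c,n_0$ such that the following holds for $n\ge n_0$. The problem $\mathcal M'_n$ is $34n^2$-strict-saddle. Let $p,\underline\alpha\in(0,1]$, and run scalar updates from any point of $[1/2,1]\times[c_0/2,c_0]$.*

1. *Use any step sizes in $[\underline\alpha,1]$ and any batch sizes satisfying (1), in either norm, with $D^2\ge\log(n/(\underline\alpha p))$. With probability at least $1-p$, every policy obtained from the first $e^{cn}$ trajectories has $J^*-J\ge R_0/3$.*
2. *Use a constant step size $\alpha\in(0,1]$ and the constant batch size $\lceil Cn^4\log(n/(\alpha p))\rceil$. With probability at least $1-p$, a policy with $J^*-J\le1/n$ is reached within $Cn^2/\alpha$ updates.*

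The method in the second part has no guarantee of monotonic improvement.

### 4.3 Upper Bound

Lemma 4.2 supplies, for every problem, the kind of noise condition that is assumed in [11]. It remains to show that noise proportional to the gradient is enough.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Take any problem, any $\theta_0$ with $\nabla J(\theta_0)\ne0$, any $\eta,p\in(0,1)$ and a constant step size $\alpha\le1/(4mH^2)$. Let*
$$P=\frac{2^Hm}{\alpha\,\eta\,p\,\min\{1,\|\nabla J(\theta_0)\|_2\}},\qquad D\ge P^C .$$
*Run scalar updates, stopping each batch the first time (1) holds, in either norm. With probability at least $1-p$, within $D^{44}$ trajectories the method reaches a point with*
$$\|\nabla J\|_2\le\eta,\qquad\lambda_{\max}(\nabla^2J)\le\eta,$$
*and every update until then increases $J$.*

On a $\kappa$-strict-saddle problem, such a point is $\kappa\eta$-optimal. For $D=P^C$, the cost is $2^{O(H)}$ times a polynomial in the remaining quantities. By Theorem 4.3, no choice of threshold above the logarithmic one avoids a factor $2^{\Omega(H)}$.

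For a single update, the coordinate step has at least as good a guarantee as the scalar step [1, Corollary 3.5]. Over a whole run, the comparison can be reversed by an exponential factor.

**Corollary 4.5.** *Start on $\mathcal M_m$ at $(1/10,\dots,1/10)$, with $\alpha=1/(16m)$ and $D=m^C$ for a large absolute constant $C$. Stop each batch the first time (1) holds in $\|\cdot\|_\infty$. Each of the following holds with probability at least $0.9$:*

- *scalar updates reach $J^*-J\le1/m$ monotonically, using $m^{O(1)}$ trajectories;*
- *coordinate updates still have $J^*-J\ge R_0/33$ after $4^m$ trajectories.*

## 5 Conclusions

Maximizing the guaranteed improvement per trajectory can lead the learner to policies from which further improvement is exponentially expensive to certify. For the coordinate step, the cost can be exponential in the number of parameters already at horizon two, whatever estimator is used. For the scalar step with REINFORCE and a suitable threshold, the worst-case cost is polynomial in the number of parameters and exponential in the horizon.

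Our lower bounds concern these two updates. They do not cover methods that estimate curvature or perturb the parameters, and Theorem 4.3 is proved without a baseline. We leave open whether a bound like that of Theorem 4.4 holds with a logarithmic threshold.

## A Proofs

We use two standard facts about centered i.i.d. real variables $\xi_1,\xi_2,\dots$

First, if they are $\sigma$-sub-Gaussian, Doob's maximal inequality applied on dyadic ranges of $N$ gives
$$\mathbb P\Big(\exists N\le\bar N:\ \Big|\sum_{i\le N}\xi_i\Big|>z\sqrt N\Big)\le2(1+\log_2\bar N)\,e^{-z^2/(4\sigma^2)} . \tag{2}$$

Second, if they have variance one, then $N^{-1/2}\sum_{i\le N}\xi_i$ can be coupled with a standard Gaussian so that the expected absolute difference is at most $\mathbb E|\xi_1|^3/\sqrt N$ [14].

### Proof of Lemma 3.1

Set $u_{m+1}=0$ and $F_i=u_{i-1}+u_{i+1}-15/16$. Then
$$\partial_if=\tfrac12F_i\sin\theta_i,\qquad\partial_{ii}f=\tfrac12F_i\cos\theta_i,\qquad\tfrac12|\sin\theta_i|=\sqrt{u_i(1-u_i)} .$$
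Moreover,
$$f^*-f=\tfrac1{16}\sum_i(1-u_i)+\sum_iu_i(1-u_{i-1})\le2\sum_i(1-u_i)\le2m .$$

If all $u_i\ge31/32$, then $F_i\ge1/32$ and $|\partial_if|\ge(1-u_i)/32$. Hence $f^*-f\le64m\|\nabla f\|_\infty$.

Otherwise, take the first $i$ with $u_i<31/32$. Again $F_i\ge1/32$. If $u_i\le1/4$, then $\partial_{ii}f\ge1/128$. If $u_i>1/4$, then $|\partial_if|\ge\sqrt{31}/32^2\ge1/200$. In both cases the claim follows from $f^*-f\le2m$, since Definition 2.1 is invariant under scaling. ∎

### Proof of Lemma 3.2

The function $f$ is even in each coordinate, so we may assume all $\theta_i\ge0$. Since $|F_i|\le17/16$, an update moves $\theta_i$ by at most $\frac13\sin\theta_i$, in the direction of the sign of $F_i$. Thus $\theta_i$ stays in $[0,\pi)$. Since $|\partial_{ii}f|\le1$, the update increases $f$ by at least $b(\partial_if)^2/2$.

*Order of the escapes.* Let $t_j$ be the first update that increases $\theta_j$, or $\infty$ if there is none. Until then, $u_j\le1/400$. If only the coordinates $1,\dots,j$ have been increased so far, then $F_i<0$ for all $i\ge j+2$. So the finite times occur in the order $t_1<t_2<\cdots$.

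*Contraction.* Let $s_j=\max_{i\ge j}\sin\theta_i$ just before update $t_j$. At that moment,
$$0<F_j\le\tfrac1{16}+\tfrac1{400}=0.065,\qquad F_i\le-0.93\quad\text{for }i>j .$$
Since the update is nearly greedy, $0.93\sin\theta_i\le0.195\,s_j$ for every $i>j$. These coordinates do not increase before $t_{j+1}$. Hence $s_{j+1}\le s_j/4$, and $s_j\le4^{1-j}/10$.

At update $t_j$ we therefore have $\|\nabla f\|_\infty\le0.195\,s_j/2<4^{-j}$. By hypothesis, this forces $j<m/2$. So every iterate satisfies
$$f\le\tfrac1{16}\sum_iu_i\le\tfrac1{16}\big(\tfrac m2+\tfrac m{400}\big),$$
which gives $f^*-f\ge m/33$.

*Escapes are permanent.* We claim that $F_j\ge1/32$ from time $t_j$ on. For $j=1$ this always holds. Suppose it holds for $j-1$. At time $t_j$, the inequality $F_j>0$ gives $u_{j-1}>0.93$. Since the update is nearly greedy,
$$\sin\theta_{j-1}\le32\cdot0.195\,s_j\le0.16 .$$
Together these imply $u_{j-1}\ge31/32$. By the induction hypothesis $u_{j-1}$ never decreases afterwards, so the claim holds for $j$.

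*Number of updates.* Let $\chi_i=\log\tan(\theta_i/2)$. Then $d\chi_i/d\theta_i=1/\sin\theta_i$ and $\sin\theta_i=1/\cosh\chi_i$. Whenever coordinate $i$ is selected, $\sin\theta_i\ge2^{-m}/3$, so $|\chi_i|\le Cm$. An update with $|F_i|\ge1/32$ moves $\chi_i$ by at least $\underline b/100$. Since $\chi_i$ is monotone before $t_i$ and monotone afterwards, each coordinate receives at most $Cm/\underline b$ such updates.

Any other update of coordinate $i$ occurs before $t_i$ and has $-1/32<F_i<0$. Then $0.9<u_{i-1}\le15/16$, so $t_{i-1}$ has passed and $|\partial_{i-1}f|\ge1/140$. Such an update increases $f$ by at least $c\underline b$. There are at most $Cm/\underline b$ of them. ∎

### Proof of Theorem 3.3

Suppose an estimate satisfies
$$\|\hat g-\nabla J\|_\infty\le\tfrac12\|\hat g\|_\infty . \tag{3}$$
Then the selected coordinate has $|\partial_iJ|\ge\|\nabla J\|_\infty/3$ and $\hat g_i/\partial_iJ\in[2/3,2]$. The update is thus nearly greedy, with $b\ge\underline b:=2R_0\underline\alpha/(3m)$. Let $T\le Cm^3/(R_0\underline\alpha)$ be an integer exceeding the bound of Lemma 3.2.

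Each component of $X$ is dominated by $2R_0|Z|$ for a standard Gaussian $Z$. After centering it is therefore $CR_0$-sub-Gaussian. Apply (2) conditionally on the past. In each of the first $T$ batches, the running mean satisfies
$$\sqrt N\,\|\hat g-\nabla J\|_\infty\le D/2\qquad\text{for all }N\le4^m,$$
except with total probability at most $2Tm(1+2m)e^{-cD^2/R_0^2}$. This is at most $p$ when $R_0$ is a small enough absolute constant.

Outside this exceptional event, take any of the first $T$ updates that is completed within $4^m$ trajectories. By (1), it satisfies (3) and $\|\hat g\|_\infty\ge D2^{-m}$. Hence
$$\|\nabla f\|_\infty\ge\frac{mD\,2^{-m}}{2R_0}\ge2^{-m}.$$
By Lemma 3.2, there are fewer than $T$ such updates, and all their iterates have $J^*-J\ge R_0/33$. ∎

### Proof of Theorem 3.4

Let $E$ be the event in the statement. By Lemma 3.2, on $E$ the learner makes a nearly greedy update at a point where $\|\nabla f\|_\infty<2^{-m}$. Write the first such update as $\theta\to\theta+he_i$. It has $0<|h|\le1$ and increases $J$ by at most $2^{-m}|h|$.

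Put $q=4\cdot2^{-m}$. For $\varphi\in[0,2\pi)$, modify $\mathcal M_m$ as follows. With probability $q$, an episode is replaced by a single step with feature vector $\mathbf 1$ and reward $\cos(a_0+\varphi)$. The new performance is
$$J_\varphi(\theta)=(1-q)J(\theta)+q\,e^{-1/2}\cos(\mathbf 1^T\theta+\varphi).$$
The update changes the cosine by $-2\sin(h/2)\sin(\mathbf 1^T\theta+h/2+\varphi)$. For at least one third of the values of $\varphi$, this is at most $-0.47|h|$. For those values, the update lowers $J_\varphi$.

The runs on the two problems can be coupled to agree on the first $n$ trajectories, except with probability $nq$. So, for each $\varphi$, the run on $\mathcal M_m$ makes an update that lowers $J_\varphi$ within $n$ trajectories with probability at most $p+nq$. Averaging over $\varphi$ gives $\mathbb P(E)/3\le p+nq$. ∎

### Proof of Lemma 4.1

As $\varsigma\to0$, we have $\mathbb E|1+\varsigma Z|^{1/2}=1-\varsigma^2/8+o(\varsigma^2)$. Fix $\varsigma\in(0,1)$ such that this expectation, denoted by $\rho$, is less than one.

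At $y=0$, ignoring aborts, $S_{t+1}=S_t(1+\varsigma a_t)$ for $t\ge1$, with independent standard Gaussian $a_t$. Thus $|S_t|^{1/2}\rho^{-(t-1)}$ is a nonnegative martingale. By the maximal inequality, with probability at least $1/2$ given $S_1$,
$$|S_t|\le4|S_1|\rho^{2(t-1)}\qquad\text{for all }t\ge1 .$$
Suppose also that $|S_1|\le\sqrt{1-\rho^4}/4$, an event of constant probability. Then $\sum_{t\ge1}\varsigma^2S_t^2\le1$, so no abort occurs. Moreover, $|S_t|\le\tau$ at $t=1+\lceil\log\tau/(2\log\rho)\rceil$, which we take as the length of the phase.

The likelihood ratio of $y$ against $0$ is $e^{yS-y^2Q/2}$. Changing the sign of $a_0$ changes the sign of $S$ and preserves both $Q$ and success. Let $\mathbb E'$ denote expectation at $y=0$ given success. Then
$$w(y)=\mathbb E'\,e^{yS-y^2Q/2}=\mathbb E'\big[\cosh(yS)\,e^{-y^2Q/2}\big].$$
On success, $Q\in[1,2]$, and $0\le S\tanh(yS)\le y\tau^2$ for $y\ge0$. Differentiating the last expression gives
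$$-2y\,w\le w'\le-\tfrac12y\,w\qquad(y\ge0).$$
Since $w$ is even and $w(0)=1$, this proves the bounds on $w$. It also gives $|w'|\ge w/8$ for $|y|\ge1/4$. For $|y|\le1/4$,
$$w''=\mathbb E'\big[((S-yQ)^2-Q)\,e^{yS-y^2Q/2}\big]\le(0.7^2-1)\,w\le-w/2 .\qquad∎$$

### Proof of Lemma 4.2

Write $Z_t=a_t-\theta^T\phi(s_t)$ and $\psi_t=v^T\phi(s_t)\in[-1,1]$. In this proof, let $S=\sum_t\psi_tZ_t$ and $Q=\sum_t\psi_t^2\le H$. Then
$$v^TX=GS,\qquad v^T\nabla^2J\,v=\mathbb E[G(S^2-Q)] .$$
Let $\sigma^2=\mathbb E(GS)^2\le H^3$.

The function $z\mapsto\mathbb E|z+Z|^{-1/2}$ is bounded, and is $O(|z|^{-1/2})$ at infinity. By scaling, for $(z,\psi)\ne(0,0)$,
$$\mathbb E|z+\psi Z|^{-1/2}\le C\max\{|z|,|\psi|\}^{-1/2}.$$
Apply this inequality to the partial sums of $S$, backwards from the last step to step $t$. On $\{\psi_t\ne0\}$, the expectation of $|S|^{-1/2}$ given the history up to $s_t$ is at most $C^H|\psi_t|^{-1/2}$. Hence, for every $s>0$,
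$$\mathbb E\big[Q\,\mathbf 1\{|S|\le s\}\big]\le HC^H\sqrt s .$$
By Cauchy–Schwarz, $|\mathbb E\,GS^2|\le\sigma\sqrt H$. Splitting $\mathbb E|G|Q$ according to whether $|S|>s$, and using $|G|\le H$, we obtain
$$|v^T\nabla^2J\,v|\le\sigma\sqrt H+H\sigma/s+H^2C^H\sqrt s .$$
Take $s=\sigma^{2/3}$, or let $s\to0$ if $\sigma=0$. After enlarging $C$, the right side is at most $C^H\sigma^{1/3}$. ∎

### Proof of Theorem 4.3

*Strict-saddle property.* Let $B=n^{-2}+v^2+1-w\in[n^{-2},3]$. Then
$$\partial_xf=B\sin x,\qquad\partial_{xx}f=-v(B-2\sin^2x),$$
and
$$f^*-f=n^{-2}(1-v)+\frac{1-v^3}3+(1-v)(1-w)+\frac w2\ \in\ \Big[\frac w2,\ 3(1-v)+\frac w2\Big]. \tag{4}$$
Let $\Gamma=\max\{\|\nabla f\|_2,\lambda_{\max}(\nabla^2f)\}$. If $v\le-0.9$, then $\partial_{xx}f\ge1/3$. Otherwise $|\sin x|\ge(1-v)/5$. In both cases, $1-v\le6n^2\Gamma$.

If $v\ge3/4$, Lemma 4.1 gives $w\le32\Gamma$. Otherwise $w\le4(1-v)$. Substituting in (4) gives $f^*-f\le34n^2\Gamma$.

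*Form of the estimate.* Write $h=\hat g/R_0$ and $b=R_0\alpha_k\le1/20$, so that an update adds $bh$ to $(x,y)$. By *time* we mean the sum of the values of $b$ used so far.

Set $S=Q=0$ in the first branch. In both branches, the $y$-component of $X$ is $G(S-yQ)$, and $G\ne0$ implies $|S|\le\tau$. Therefore, for every batch,
$$h_y=\hat\mu\,y+r,\qquad|r|\le\tau':=C\tau, \tag{5}$$
where $\hat\mu$ is the batch mean of $-GQ/R_0$. This variable is bounded by an absolute constant. Its expectation is $\mu=(v-\frac12)\,w\,q$ for some $q\in[1,2]$. The samples averaged in $h_x$ are sub-Gaussian with an absolute parameter.

*Part 1.* Let $\ell=e^{-n/10^4}$, and consider the updates completed within $\ell^{-2}$ trajectories. Rule (1) in either norm implies (1) in $\|\cdot\|_2$. So each of these updates has $\|h\|_2\ge\ell$.

Let $T=\lceil Cn^2/(R_0\underline\alpha)\rceil$, and apply (2) with $z=D/(200R_0)$. For small enough $R_0$, with probability at least $1-p$ the first $T$ of these updates satisfy
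$$|h_x-\partial_xf|\le\|h\|_2/200,\qquad|\hat\mu-\mu|\le\|h\|_2/200 .$$
We show that on this event there are fewer than $T$ updates, and that $|y|\le1/10$ throughout. By (4) and Lemma 4.1, this proves Part 1.

Put $\omega=|y|+\tau'$. While $|y|\le1/10$, equation (5) and $|\mu|\le3$ give
$$\|h\|_2\le2(|\partial_xf|+3\omega)\le8,\qquad|h_x-\partial_xf|\le\frac{|\partial_xf|+3\omega}{100},\qquad|\hat\mu-\mu|\le0.04 . \tag{6}$$
In particular, an update multiplies $\omega$ by at most $1+4b$. If $v\le1/4$, then $\hat\mu\le-1/6$, and the new value of $|y|$ is at most $(1-b/6)|y|+b\tau'$. Hence, up to and including the first iterate with $v>1/4$,
$$\omega\le c_0e^{-t/6}+7\tau'\qquad\text{at time }t. \tag{7}$$

Consider first the updates that start at a time $t\le n/10$. Let $d=\pi/2-x$ and $z(t)=1/(4(t+1))$. We claim that these updates preserve $x\ge1/4$ and $d\ge z(t)$.

By (6), $h_x\ge-0.03\,\omega$. By (7), the total decrease of $x$ is then less than $1/4$. In the other direction, $1-w\le y^2$ gives
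$$h_x\le2d^2+2n^{-2}+\omega\le2d^2+z(t)^2,$$
provided $c_0$ is small and $n_0$ is large. The map $d\mapsto d-2bd^2$ is increasing on $[0,\pi/2]$. So the new value of $d$ is at least
$$z(t)-3b\,z(t)^2\ge\frac{z(t)}{1+4b\,z(t)}=z(t+b).$$
This proves the claim. Thus $v<0$ throughout this stage. From its end, (7) gives $\omega\le e^{-n/60}$ up to the first iterate with $v>1/4$.

Now consider any later update with $\omega\le\ell/12$. Since $\|h\|_2\ge\ell$, (6) gives
$$|\partial_xf|\ge\ell/4\ge3\omega,\qquad h_x/\partial_xf\in[0.98,1.02].$$
So $x$ increases and stays below $\pi$. While $v\le1/4$, we have $h_x\ge n^{-2}/5$, so this lasts for time $O(n^2)$.

Once $v>1/4$, we have $h_x\ge(\pi-x)/30$. After further time $s$, therefore,
$$|\partial_xf|\le5e^{-s/30},\qquad\omega\le e^{-n/60+4s}.$$
By the first inequality, another update is possible only if $s\le30\log(20/\ell)$. After that update, the second inequality gives
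$$\omega\le e^{-n/60+4}(20/\ell)^{120}\le\ell/12$$
for large $n$. By induction, $\omega\le\ell/12$ holds for all later iterates. The total time is $O(n^2)$, so there are fewer than $T$ updates.

*Part 2.* With probability at least $1-p$, in all of the first $Cn^2/\alpha$ updates both $|h_x-\partial_xf|$ and $|\hat\mu-\mu|$ are at most $n^{-2}/6$.

Let $\psi(x)=(n^{-2}+\cos^2x)\sin x$. On $[1/2,\pi-1/n]$ we have $\partial_xf\ge\psi\ge n^{-2}/3$, and hence $h_x\ge\psi/2$. Since $\psi$ is $4$-Lipschitz, the integral of $1/\psi$ over a step inside this interval is at least $b/4$. Its integral over the whole interval is $O(n)$.

So $x$ enters $[\pi-1/n,\pi+1/n]$ within time $O(n)$. It cannot jump over this interval, because $x+b\,\partial_xf\le\pi$. It then stays there, because inside it $\partial_xf$ is $\pi-x$ times a number in $[1/2,3]$.

By (5), while $y\ge0$ an update multiplies $y+\tau'/4$ by at least $1-4b$. Thus there is an absolute constant $C_2$, independent of $C_1$, such that $y+\tau'/4\ge2e^{-C_2n}$ until $x$ enters the interval. Fix $C_1$ so that $\tau'\le e^{-C_2n}/(16n)$. Then $y\ge e^{-C_2n}$ up to that moment.

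Afterwards, as long as $w\ge1/n$, we have $\hat\mu\ge1/(8n)$, and each update multiplies $y$ by at least $1+b/(16n)$. Since $w\le e^{-y^2/4}$, we reach $w<1/n$ within further time $O(n^2)$. At that point, (4) gives $f^*-f\le1/n$. ∎

### Proof of Theorem 4.4

In this proof, $\tilde O(\cdot)$ hides factors $(P\log D)^{O(1)}$ with absolute exponents. The constant $C$ in $D\ge P^C$ is chosen last, so that each such factor is at most $D^{0.01}$. The symbol $\|\cdot\|$ denotes the norm used in (1), and $g_k=\nabla J(\theta_k)$.

The Hessian formula in the proof of Lemma 4.2 gives $\|\nabla^2J\|_{\rm op}\le2mH^2\le1/(2\alpha)$. Differentiating the likelihood once more shows that $\nabla^2J$ is $\tilde O(1)$-Lipschitz in $\theta$. The same holds for $\operatorname{Var}_\theta(v^TX)$ when $v$ is a unit vector. The components of $X$ are $\tilde O(1)$-sub-Gaussian.

*Step 1: one batch.* Associate with each update an infinite i.i.d. sequence $X_1,X_2,\dots$ with mean $g$. Call the update *regular* if
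$$\Big\|\sum_{i\in I}(X_i-g)\Big\|_2\le K\sqrt{|I|}\qquad\text{for all integer intervals }I\subseteq[1,D^{23}].$$
For a suitable $K=\tilde O(1)$, a union bound shows that this has conditional probability at least $1-D^{-30}$.

Suppose the update is regular and $\|g\|_2\ge D^{-10}$. The batch then stops at a size $N$ with
$$\frac{(D-K)^2}{\|g\|^2}\le N\le\Big\lceil\frac{(D+K)^2}{\|g\|^2}\Big\rceil\le D^{23}.$$
Hence $\|\hat g-g\|_2\le\tilde O(1/D)\|g\|_2$. It follows that the update increases $J$ by at least $\alpha\|g\|_2^2/2$, and changes $\|g\|_2$ by a factor in $[1/3,2]$.

If also $\|g\|_2\le1$, put $N_0=\lceil D^2/\|g\|^2\rceil$. Then $|N-N_0|=\tilde O(N_0/D)$, and regularity gives
$$\hat g-g=\frac1{N_0}\sum_{i\le N_0}(X_i-g)+\tilde O(D^{-3/2})\|g\|_2 . \tag{8}$$

Since $|J|\le H$, a run of regular updates with $\|g\|_2\ge D^{-10}$ has length at most $D^{21}$. So, with probability at least $1-2D^{-9}$, the gradient norm falls below $D^{-10}$ within $D^{44}$ trajectories, and all updates until then are regular. It remains to show that a point as in the theorem is met by that time.

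*Step 2: reduction.* Call an iterate a *crossing* if $\|g_k\|_2\le D^{-8}<\|g_{k-1}\|_2$. A crossing with $\lambda_{\max}(\nabla^2J)\le\eta$ is a point of the required kind. Let $\ell_0=(P\log D)^{-C'}$, with an absolute constant $C'$ fixed in Step 4. We prove the following.

> **Claim.** After a crossing with $\lambda_{\max}(\nabla^2J)>\eta$, the gradient norm exceeds $\ell_0$ before it falls below $D^{-10}$, except with conditional probability $\tilde O(D^{-1/4})$.

Each return above $\ell_0$ is followed by an improvement of at least $\alpha\ell_0^2/2$. So there are only $\tilde O(1)$ returns. Apply the claim to the first crossing, and to the first crossing after each return. The total failure probability is $\tilde O(D^{-1/4})\le p/2$. The gradient norm does eventually fall below $D^{-10}$, so one of these crossings must be of the required kind. This proves the theorem, given the claim.

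*Step 3: the gradient does not become too small.* Renumber the iterates so that the crossing is $\theta_0$. Then $r=\|g_0\|_2\in[D^{-8}/3,D^{-8}]$. Let $A=\nabla^2J(\theta_0)$ have top eigenvalue $\lambda>\eta$, with unit eigenvector $v$. Put
$$M=I+\alpha A,\qquad\beta=1+\alpha\lambda .$$
The eigenvalues of $M$ lie in $[1/2,\beta]$, and $\beta\le3/2$. Let $T=\tilde O(1)$ be the least integer with $\beta^T\ge D^4$.

Consider the iterates up to $T$, or up to the first one with gradient norm below $D^{-10}$ if that comes earlier. For regular updates, Taylor's formula gives
$$g_{j+1}=Mg_j+\alpha A(\hat g_j-g_j)+\tilde O\Big(\|g_j\|_2\sum_{i\le j}\|g_i\|_2\Big). \tag{9}$$
Induction on $j$ then yields
$$\|g_j\|_2\le2\beta^jr\le4D^{-4},\qquad\|g_j-M^jg_0\|_2\le\beta^j\,\tilde O(r/D). \tag{10}$$

Let $\nu^2=\operatorname{Var}_{\theta_0}(v^TX)$. Lemma 4.2, applied to $v/\sqrt m$, shows that $\mathbb E_{\theta_0}(v^TX)^2\ge P^{-O(1)}$. Since $r\le D^{-8}$, also $\nu\ge P^{-O(1)}$. By (10), the standard deviation of $v^TX$ at $\theta_j$ is $\nu+\tilde O(D^{-4})$.

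Given the past, apply the Gaussian coupling [14] to the projection on $v$ of the sum in (8). On an enlarged probability space, this produces a variable $W_j$ that is standard Gaussian given the past. The $W_j$ are therefore independent. If the gradient norm falls below $D^{-10}$ before step $T$, complete the sequence with fresh independent Gaussians.

Here $N_0\ge D^{10}/16$. By Markov's inequality, all coupling errors are at most $1/D$, except with probability $\tilde O(D^{-4})$. Regularity then gives $|W_j|=\tilde O(1)$, and (8) and (10) give
$$v^T(\hat g_j-g_j)=\frac{\nu\,\|M^jg_0\|}{D}\,W_j+\beta^j\,\tilde O(rD^{-3/2}).$$
Projecting (9) on $v$ and summing, we obtain
$$\beta^{-k}v^Tg_k=v^Tg_0+\frac{\alpha\lambda\nu}{D}\sum_{j<k}\beta^{-j-1}\|M^jg_0\|\,W_j+\tilde O(rD^{-3/2}).$$

The coefficients of the $W_j$ are determined at the crossing. For each $k\ge1$, the first two terms therefore form a Gaussian variable with standard deviation at least $rP^{-O(1)}/D$. Except with probability $\tilde O(D^{-1/4})$, its absolute value exceeds $2rD^{-5/4}$ for all $1\le k\le T$. In that case,
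$$\|g_k\|_2\ge\beta^krD^{-5/4}\ge D^{-10}.$$
So the norm does not fall below $D^{-10}$ by step $T$. Moreover, $\|g_T\|_2\ge\beta^{T/2}r$. Hence some step $j<T$ multiplies the gradient norm by at least $\sqrt\beta$.

*Step 4: growth persists.* Let $T'=T+\lceil40\log D/\log\beta\rceil=\tilde O(1)$. For $k\le T'$, as long as the gradient norms stay in $[D^{-10},\ell_0]$, equation (9) gives
$$\|g_{k+1}-Mg_k\|_2\le\zeta\|g_k\|_2,\qquad\zeta=(P\log D)^{O(1)}(\ell_0+1/D).$$
The exponent here does not depend on $C'$.

Let $\varrho(g)=\|Mg\|_2/\|g\|_2$. Since $M$ is symmetric, $\|Mg\|_2^2\le\|g\|_2\|M^2g\|_2$. This says that $\varrho(Mg)\ge\varrho(g)$. The eigenvalues of $M$ lie in $[1/2,3/2]$, so
$$\varrho(g_{k+1})\ge\varrho(g_k)-O(\zeta).$$
Thus every step from $j$ onwards multiplies the gradient norm by at least $\sqrt\beta-O(T'\zeta)$. This is at least $\beta^{1/4}$ when $C'$, and then $C$, are large enough. Starting from at least $D^{-10}$, the norm therefore exceeds $\ell_0$ by step $T'$. This proves the claim. ∎

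### Proof of Corollary 4.5

The second statement is Theorem 3.3 with $p=1/10$. For the first, apply Theorem 4.4 with $H=2$, $p=1/10$ and $\eta=1/(400m^2)$. At the initial point $F_1\ge1/16$, so $\|\nabla J\|_2\ge c/m$ and $P=m^{O(1)}$. By Lemma 3.1, the point reached has $J^*-J\le1/m$. ∎
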